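# Leave-one-out model averaging for global Fréchet regression on spheres: a counterexample and a sharp number of models

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62R30; secondary 62J02

**Keywords:** Asymptotic optimality; Cross-validation; Global Fréchet regression; Model averaging; Spherical data

**Abstract.** Kurisu and Otsu (2025) combine global Fréchet regressions through a weighted Fréchet mean and prove that leave-one-out cross-validation selects asymptotically optimal weights. They assume that this mean is unique for every weight vector. On the sphere $\mathbb S^q$, this forces the candidate predictions into an open hemisphere. We determine how many models can be averaged without that assumption. For $q\ge2$ and $M\ge q+2$, we construct distributions with finitely supported predictors under which $M$ nested regressions are unique and asymptotically normal. The best weights have prediction error near zero, but the cross-validated weights have error near $\pi^2$, the largest possible value. Deleting blocks of a fixed size fails in the same way when $M$ is large enough. For $M\le q+1$, cross-validation remains optimal under nondegeneracy and stability conditions on the candidates, both of which hold in the counterexample.

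## 1. Introduction

Global Fréchet regression, due to Petersen and Müller [12], extends least squares to responses in a metric space. Kurisu and Otsu [9] proposed to combine several such regressions by a weighted Fréchet mean, with weights chosen by leave-one-out cross-validation. For a fixed number of models, they showed that the resulting final prediction error is asymptotically equivalent to that of the best weights. Related optimality results were obtained by Hansen and Racine [6] for linear regression and by Yan et al. [16] for density responses under the Wasserstein metric.

The theorem in [9] requires the weighted mean of the candidates to be unique and continuous in the weights. These conditions are verified there for matrices and univariate distributions, but not for the third example, the sphere. Spherical means are unique within an open hemisphere [1,4], and stability bounds in balls of radius less than $\pi/2$ are given in [3]. Non-uniqueness and its effect on estimation are studied in [7,8]. Those results do not decide whether cross-validation remains optimal. With finitely many predictor values, for instance, optimal weights can be learned whether or not the means are unique (Remark 1).

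This paper shows that cross-validation can fail as badly as the diameter of the sphere allows. With four nested models on $\mathbb S^2$, each candidate can have error about $\pi^2/4$ and the best average error about $0$, while the cross-validated average has error about $\pi^2$. In other words, the selected predictor is nearly antipodal to the response. This happens almost surely for all large $n$ under a fixed distribution with discrete predictors. It persists under small changes of that distribution which keep the predictor values and keep the responses away from the equator. We also show that, for candidates satisfying Assumption 1 below, such a failure on $\mathbb S^q$, $q\ge2$, is possible exactly when there are at least $q+2$ models.

The closest earlier idea is target leakage. Prokhorenkova et al. [13, Section 3.2] observed that thresholding a leave-one-out mean recovers the deleted label. Austin et al. [2] exploit the same effect with a predictor designed for the purpose, and report that it tends to make cross-validation pessimistic for ordinary learners. We use this thresholding idea. In our setting, however, the learners and the rule for combining them are prescribed, and the weights lie in the simplex. The threshold and the direction of the leak must therefore be produced by the distribution alone.

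Section 2 defines the estimator and Section 3 states the results. Section 4 constructs the distribution, and Section 5 contains the proofs.

## 2. Model averaging estimator

Let $\mathbb S^q\subset\mathbb R^{q+1}$ carry the distance $d(y,\eta)=\arccos\langle y,\eta\rangle$. Let $Q$ be a law of $(X,Y)\in\mathbb R^M\times\mathbb S^q$ with finite nonsingular $\operatorname{Var}(X)$, and write $x^{(m)}=(x_1,\dots,x_m)^\top$. The $m$th global Fréchet regression is

$$
L_m(Q,x)=\arg\min_{\eta}F_m(Q,x,\eta),\qquad F_m(Q,x,\eta)=\mathbb E_Q[K_m(x,X)d^2(Y,\eta)],
$$

where

$$
K_m(x,x')=1+(x^{(m)}-\mathbb EX^{(m)})^\top\operatorname{Var}(X^{(m)})^{-1}(x'^{(m)}-\mathbb EX^{(m)}).
$$

Let $L(Q,x)$ be the matrix with rows $L_1(Q,x),\dots,L_M(Q,x)$.

Let $\mathbb W$ be the probability simplex in $\mathbb R^M$. For $w\in\mathbb W$ and a matrix $A$ with rows $a_1,\dots,a_M\in\mathbb S^q$, let $m_\oplus(w,A)$ minimize

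$$
R(w,A,\eta)=\sum_{m=1}^Mw_md^2(a_m,\eta).
$$

Ties and singular sample covariances are handled by arbitrary fixed measurable rules.

We observe independent $Z_i=(X_i,Y_i)$, $i\le n$, with law $Q$ and empirical law $Q_n$. Fix $b\ge1$ and split the indices into consecutive blocks of size $b$, the last possibly smaller. Let $Q_{n,-I}$ be the empirical law without the observations in $I$. Define

$$
\mathrm{FPE}_n(w)=\int d^2\big(y,m_\oplus(w,L(Q_n,x))\big)\,dQ(x,y),
$$

$$
\mathrm{CV}_n(w)=\frac1n\sum_{\text{blocks }I}\ \sum_{i\in I}d^2\big(Y_i,m_\oplus(w,L(Q_{n,-I},X_i))\big).
$$

The estimator of [9] takes $b=1$ and a minimizer $\hat w$ of $\mathrm{CV}_n$. Theorem 1 of [9] gives

$$
\mathrm{FPE}_n(\hat w)\Big/\inf_{w\in\mathbb W}\mathrm{FPE}_n(w)\xrightarrow{p}1 \tag{1}
$$

under four conditions, which we summarize.

- **A1.** $\|X\|\le B$, and on the ball $\|x\|\le B$ the regressions are continuous and uniformly consistently estimated.
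- **A2.** The weighted means of the population and fitted regressions are unique and uniformly well separated.
- **A3.** The population weighted mean is uniformly Hölder continuous in $w$.
- **A4.** The population risk is bounded away from zero on $\mathbb W$.

Condition A4 holds whenever the Bayes risk $R^*=\mathbb E\min_\eta\mathbb E[d^2(Y,\eta)\mid X]$ is positive.

## 3. Limits of optimality

On a sphere, uniqueness for all weights has a simple meaning. Sufficiency in the following statement is known [1,4], and we include a short proof of both directions.

**Proposition 1.** *The function $R(w,A,\cdot)$ has a unique minimizer for every $w\in\mathbb W$ if and only if the rows of $A$ lie in an open hemisphere.*

We drop A2 and A3 and consider a condition that involves only the candidate regressions.

**Assumption 1.** For almost every $x$ under the law of $X$, the following hold.

(a) $\sqrt n\{L(Q_n,x)-L(Q,x)\}$ converges in distribution to a law with a density on the product of the $M$ tangent spaces.

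(b) $\sqrt n\,\|L(Q_n,x)-L(Q_{n-1},x)\|\xrightarrow{p}0$.

Let $\mathbb K=\{y\in\mathbb S^q:|y_{q+1}|\ge1/2\}$. Our main result is the following.

**Theorem 1.** *Fix $q\ge2$, $b\ge1$, $M\ge\max(q,b)+2$ and $\varepsilon\in(0,1)$, and put $\beta=(b-1)/(M-2)$. There are a finite set $\mathcal X\subset\mathbb R^M$ and a nonempty weakly open subset $\mathcal U$ of the laws on $\mathcal X\times\mathbb K$ with the following properties. Every $Q\in\mathcal U$ satisfies A1, A4, Assumption 1 and $0<R^*<\varepsilon$. Moreover, almost surely for all large $n$, however ties are broken:*

*(i) $\inf_w\mathrm{FPE}_n(w)\le(1+\varepsilon)R^*$, and $|\mathrm{FPE}_n(w)-\pi^2/4|\le\varepsilon$ at each vertex of $\mathbb W$;*

*(ii) $\inf_w\mathrm{CV}_n(w)\le(\beta+\varepsilon)R^*$;*

*(iii) for every $w\in\mathbb W$,*

$$
\frac{\mathrm{FPE}_n(w)}{\pi^2}+\frac{\mathrm{CV}_n(w)}{R^*}\ge1-\varepsilon .
$$

*Consequently, every $\hat w$ with $\mathrm{CV}_n(\hat w)\le\inf_w\mathrm{CV}_n(w)+\varepsilon R^*$ satisfies*

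$$
\mathrm{FPE}_n(\hat w)\ge\pi^2(1-\beta-3\varepsilon).
$$

For leave-one-out cross-validation, $\beta=0$. The constant $\pi^2$ cannot be increased, since $d\le\pi$, and the ratio in (1) can exceed any prescribed number. For any fixed $b$, taking $M$ large makes $\beta$ as small as desired.

The next result shows that $q+2$ models are necessary. It allows discrete or continuous predictors.

**Theorem 2.** *Fix $b\ge1$ and $M\le q+1$. Under Assumption 1,*

$$
\sup_{w\in\mathbb W}|\mathrm{CV}_n(w)-\mathrm{FPE}_n(w)|\xrightarrow{p}0.
$$

*If also $R^*>0$, then (1) holds for every $\hat w$ that minimizes $\mathrm{CV}_n$ up to $o_p(1)$.*

Thus, for $q\ge2$, the conditions A1, $R^*>0$ and Assumption 1 guarantee optimality of leave-one-out averaging if and only if $M\le q+1$.

**Remark 1.** The failure is caused by cross-validation itself. When $X$ has finite support, the law of large numbers for $d^2(Y,f(X))$ holds uniformly over all maps $f:\mathcal X\to\mathbb S^q$, by compactness. Minimizing the training error over $w$, up to $o_p(1)$, therefore achieves (1) for every $Q\in\mathcal U$.

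**Remark 2.** Since $\mathcal U$ is open, it contains laws under which $Y$ has a smooth conditional density. The construction does use atoms of $X$, a fixed block size, and weights resolved at scale $1/n$. We make no claim of failure for continuous designs or growing blocks, and no claim about the sample size at which the effect appears.

## 4. Data generating process

We first describe the idea informally. At each of $M-1$ predictor values, the candidates surround the equator, so their mean jumps between the poles as $w$ crosses a threshold. The response is usually near one pole and occasionally near the other. We arrange that deleting either kind of observation favors the usual pole, but that deleting an occasional one favors it less. Cross-validation uses its $M-1$ free weights to place each threshold between these two effects. The full-sample fit, with nothing deleted, then falls on the wrong side.

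The parameters $\alpha,\tau,\sigma,\Lambda,\theta$ are chosen in this order. We take $\alpha,\tau,\theta$ small and $\sigma,\Lambda$ large, each depending on its predecessors.

Let $N$ be the north pole and identify the equator with $\mathbb S^{q-1}\subset\mathbb R^q$. On the band $\mathbb B=\{|z|\le1/4\}$ we use coordinates $(\omega,z)\mapsto(\sqrt{1-z^2}\,\omega,z)$. Put

$$
\varphi(t)=\arccos^2t=\pi^2/4-\pi\arcsin t+\arcsin^2t. \tag{2}
$$

Since $\varphi'(\cos r)=-2r/\sin r$, this function is strictly decreasing and strictly convex on $[-1,1]$.

### 4.1. Candidate configurations

Put $k=M-1$ and $w^*=(1/M,\dots,1/M)$, and let $e_1,e_2$ be the first two basis vectors of $\mathbb R^q$. Choose distinct unit vectors $c_1,\dots,c_{M-2}\in\mathbb R^q$ that sum to zero and span a space of dimension at least $q-1$. For example, normalize the vectors $(e^{2\pi \mathrm{i}jr/(M-2)})_{1\le r\le\lfloor q/2\rfloor}$, $j\le M-2$, regarded as real vectors.

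Set $c_0=-e_1$. After a generic rotation of $c_1,\dots,c_{M-2}$, the vectors $e_1,c_0,\dots,c_{k-1}$ are distinct and span $\mathbb R^q$, and

$$
\sum_{j=0}^{k-1}\zeta^jc_j\ne0\quad\text{whenever }\zeta^k=1. \tag{3}
$$

For generic rotations $O_1,\dots,O_k$ near the identity, define

$$
a_m^l=O_lc_{(m-l)\bmod k}\ \ (m\le k),\qquad a_M^l=O_le_1,\qquad u_l=O_le_2 .
$$

The $kM$ points $a_m^l$ are distinct, the $u_l$ are distinct, and $\bar u_l:=2\langle u_l,e_2\rangle\ge3/2$. Let $A^l$ have rows $a_1^l,\dots,a_M^l$. Fix $\gamma>0$ with

$$
4b\gamma\le1,\qquad 4b\gamma\le1-\langle u_l,u_j\rangle\quad(j\ne l). \tag{4}
$$

For $w\in\mathbb W$, we have

$$
\sum_mw_ma_m^l=0\text{ for all }l\quad\Longleftrightarrow\quad w=w^*. \tag{5}
$$

Clearly $w^*$ is a solution. Conversely, removing the rotations and summing over $l$ gives $w_M=1/M$. Then $\sum_{m\le k}(w_m-1/M)c_{(m-l)\bmod k}=0$ for all $l$, and the discrete Fourier transform and (3) give $w=w^*$.

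Finally, define $h^l\in\mathbb R^M$ by

$$
h^l_m=\mathbf 1\{m\in\{l,M\}\}-2/M.
$$

Since $M>2$, the vectors $h^1,\dots,h^k$ form a basis of the vectors with zero sum. The points $a_m^l$ sum to zero over each of the two level sets of $m\mapsto h_m^l$.

### 4.2. Responses

For a finite signed measure $\nu$ on $\mathbb K$, let $U_\nu(\eta)=\int d^2(y,\eta)\,d\nu(y)$. This function is smooth on $\mathbb B$, which contains no antipode of a point of $\mathbb K$. Let $\lambda$ be the uniform probability measure on $\mathcal C=\{y:|y_{q+1}|=2^{-1/2}\}$.

**Lemma 1.** *(i) For any polynomials $f,g$ on $\mathbb S^{q-1}$, there is a signed measure $\nu$ of mass zero, with bounded density relative to $\lambda$, such that*

$$
U_\nu(\omega,0)=f(\omega)+\text{const},\qquad \partial_zU_\nu(\omega,0)=g(\omega).
$$

*(ii) Let $y=(r\omega_0,v)\in\mathbb S^q$, where $|\omega_0|=1$ and $0\le r\le1/2$. There is a signed measure $\nu_y$ of mass zero, with $|\nu_y|\le C_qr\lambda$, such that $U_{\delta_y+\nu_y}$ is constant on the equator and has $z$-derivative $-\pi\operatorname{sign}(v)$ there.*

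Put $s_l=(-1)^l$. Choose probabilities $p_1,\dots,p_k$ that are equal within each sign class and give each class mass $1/2$. Then $1/M\le p_l\le1/(M-2)$.

Let $y_l\in\mathbb S^q$ have first $q$ coordinates $2\tau e_2$ and last coordinate of sign $s_l$. Let $y_l'$ have first $q$ coordinates $\tau(2e_2-u_l)$ and last coordinate of sign $-s_l$. Define

$$
\mu_l=(1-\alpha)\delta_{y_l}+\alpha\delta_{y'_l},\qquad \bar\mu=\sum_lp_l\mu_l,\qquad \bar\nu=\int\nu_y\,d\bar\mu(y),
$$

$$
\mu=(1-\alpha^2/2)(\bar\mu+\bar\nu)+(\alpha^2/2)\lambda .
$$

Take $\tau$ so small that $|\bar\nu|\le\alpha^2\lambda/4$ and each $y_l,y_l'$ is at distance less than $\alpha$ from its pole.

Each hemisphere has $\bar\mu$-mass $1/2$. Hence $U_\mu$ is constant on the equator and $\partial_zU_\mu(\omega,0)=0$. As $\alpha\to0$, $U_\mu$ tends to $\pi^2/4+\arcsin^2z$, uniformly on the sphere and in $C^2(\mathbb B)$. For small $\alpha$, therefore, $1\le\partial_z^2U_\mu\le3$ on $\mathbb B$, and the set of minimizers of $U_\mu$ is exactly the equator. Write $\kappa(\omega)=\partial_z^2U_\mu(\omega,0)$.

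### 4.3. Predictors

Choose a diffeomorphism $\Phi$ of $\mathbb S^{q-1}$ and numbers $t_m^l$ such that

$$
\Phi(a_m^l)=\frac{e_1+t_m^le_2}{\sqrt{1+(t_m^l)^2}}.
$$

For $q=2$, compress an arc containing all the points into a half circle. For $q\ge3$, diffeomorphisms act transitively on tuples of distinct points. Define $x^l\in\mathbb R^M$ by $x_1^l+\dots+x_m^l=t_m^l$ for $m\le M$.

Let $X=x^l$ with probability $(1-\alpha^2)p_l$. With the remaining probability $\alpha^2$, let $X$ take an *auxiliary* value $x^0+\Gamma\xi$, where $\xi$ is uniform on $\{-1,1\}^M$ and

$$
x^0=-\frac{1-\alpha^2}{\alpha^2}\sum_lp_lx^l,\qquad
\Gamma=\Big[\frac{\sigma^2I-(1-\alpha^2)\sum_lp_lx^lx^{l\top}}{\alpha^2}-x^0x^{0\top}\Big]^{1/2}.
$$

Then $\mathbb EX=0$ and $\operatorname{Var}(X)=\sigma^2I$. Also $\Gamma=(\sigma/\alpha)(I+o(1))$ as $\sigma\to\infty$. For large $\sigma$, the $k+2^M$ values of $X$ are distinct, and each has nonzero coordinates $x_2,\dots,x_M$. They form the set $\mathcal X$. Put $B=\max_{x\in\mathcal X}\|x\|$.

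### 4.4. The joint law

Let $\Phi_1,\Phi_2$ be the first two coordinates of $\Phi$. For each $t$, the function $-\Phi_1-t\Phi_2$ has a unique minimizer, with positive definite Hessian. Approximate $-\Phi_1,-\Phi_2$ in $C^2$ by polynomials $f_0,f_1$ having the same gradients at all $a_m^l$. This is possible by density and finite Hermite interpolation. For a close enough approximation, $f_0+tf_1$ has a unique nondegenerate minimizer whenever $|t|\le\sqrt MB$, and this minimizer is $a_m^l$ when $t=t_m^l$. Denote the Hessian there by $H_m^l$.

Choose a polynomial $g$ such that $h=-g/\kappa$ satisfies

$$
h(a_m^l)=h_m^l,\qquad \nabla h(a_m^l)=0\ \ (m<M),\qquad \nabla h(a_M^l)=-\frac{s_l\Lambda M}{2\pi^2\tau}H_M^lu_l . \tag{6}
$$

Here $u_l$ is tangent to the equator at $a_M^l$. Let $\nu_0$ and $\nu_1$ be given by Lemma 1(i) for the pairs $(f_0,g)$ and $(f_1,0)$.

Given $X=x^l$, let $Y$ have law $\mu_l$. Given $X=x^0+\Gamma\xi$, let it have law $\mu_0+\xi^\top\varrho$, where

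$$
\mu_0=\frac{\bar\mu+\lambda}2+\frac{(1-\alpha^2/2)\bar\nu+\theta\nu_0}{\alpha^2},
$$

$$
\varrho=\alpha^{-2}\Gamma^{-1}\Big\{\sigma^2\theta\nu_1\mathbf 1-(1-\alpha^2)\sum_lp_lx^l(\mu_l-\mu_0)\Big\}.
$$

These measures have mass one. At $\theta=0$, the measure $\mu_0$ lies between $(\bar\mu+\lambda)/4$ and $\bar\mu+\lambda$, and $\mu_l\le M\bar\mu$. We can thus choose $\sigma$ so that $\sum_j|\varrho_j|\le(\bar\mu+\lambda)/8$ at $\theta=0$, a choice that does not involve $\nu_0$ or $\nu_1$. For small $\theta>0$, every auxiliary conditional law then dominates $\lambda/16$.

We have defined a probability law $P$ on $\mathcal X\times\mathbb K$. Substitution gives $\mathbb E\delta_Y=\mu+\theta\nu_0$ and $\mathbb E[X_j\delta_Y]=\sigma^2\theta\nu_1$. Therefore

$$
F_m(P,x,\cdot)=U_\mu+\theta(U_{\nu_0}+tU_{\nu_1}),\qquad t=x_1+\dots+x_m. \tag{7}
$$

## 5. Technical details

**Proof of Lemma 1.** For $y=(r\omega',v)$, the value and $z$-derivative of $d^2(y,\cdot)$ at $(\omega,0)$ are $\varphi(r\langle\omega,\omega'\rangle)$ and $v\varphi'(r\langle\omega,\omega'\rangle)$.

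By the Funk–Hecke formula [5], the kernel $\langle\omega,\omega'\rangle^i$ acts on spherical harmonics of degree $j$ by a nonnegative multiplier. The multiplier is positive for $i=j$, and it vanishes unless $i-j$ is even and nonnegative. By (2), the Taylor coefficients of $\varphi$ and of $\varphi'$ are nonzero and alternate in sign.

Let $\chi_j(r)$ and $\tilde\chi_j(r)$ be the multipliers of $\varphi(r\langle\cdot,\cdot\rangle)$ and $\varphi'(r\langle\cdot,\cdot\rangle)$. Each is thus a series in $r^j,r^{j+2},\dots$ with coefficients of one sign and a nonzero leading term. With $r_0=2^{-1/2}$, they are nonzero at $r_0$, and

$$
|\chi_j(r)/\chi_j(r_0)|\le(r/r_0)^j,\qquad|\tilde\chi_j(r)/\tilde\chi_j(r_0)|\le(r/r_0)^j\qquad(r\le r_0).
$$

Consider the measure with density $g_0(\omega')+\operatorname{sign}(v)g_1(\omega')$ relative to $\lambda$. Its mass is the mean of $g_0$. In degree $j$, its equatorial value is $\chi_j(r_0)$ times the component of $g_0$, and its $z$-derivative is $r_0\tilde\chi_j(r_0)$ times the component of $g_1$. Dividing finitely many components, and omitting degree zero in $g_0$, proves (i).

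For (ii), let $\mathcal Z_j$ be the reproducing kernel of the harmonics of degree $j$, centered at $\omega_0$. Take

$$
g_0=-\sum_{j\ge1}\frac{\chi_j(r)}{\chi_j(r_0)}\mathcal Z_j,\qquad
g_1=\frac{-\pi\operatorname{sign}(v)-v\tilde\chi_0(r)}{r_0\tilde\chi_0(r_0)}-\sum_{j\ge1}\frac{v\tilde\chi_j(r)}{r_0\tilde\chi_j(r_0)}\mathcal Z_j .
$$

The norms $\|\mathcal Z_j\|_\infty$ grow polynomially and $\tilde\chi_0(0)=-\pi$. Both functions are therefore uniformly $O(r)$, and they give the required cancellations. □

**Proof of Theorem 1.** Fix $\rho\in(0,1)$ with $(1-2\rho/\pi)^2>1-\varepsilon/2$.

*Step 1: the weighted mean near $A^l$.* By Jensen's inequality, $R(w^*,A^l,\eta)\ge\varphi(0)$. Equality holds exactly when $\eta$ is orthogonal to all $a_m^l$, that is, when $\eta=\pm N$. The Hessian at either pole is $(2/M)\sum_ma_m^la_m^{l\top}$, which is positive definite.

By compactness and the implicit function theorem, for $(w,A)$ near $(w^*,A^l)$ there are smooth local minimizers $\eta_l^\pm(w,A)$ near $\pm s_lN$, and every global minimizer is one of them. Put

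$$
T_l(w,A)=R(w,A,\eta_l^-)-R(w,A,\eta_l^+).
$$

The mean is $\eta_l^+$ if $T_l>0$, and $\eta_l^-$ if $T_l<0$. Write the rows of $A$ as $(\omega_m,z_m)$. By reflection, $T_l=0$ whenever all $z_m=0$. By the envelope theorem, $\partial_{z_M}T_l(w^*,A^l)=2\pi s_l/M$.

Choose a closed neighborhood $W_0$ of $w^*$ on which, for all $l$,

$$
d(\eta_l^\pm(w,A^l),\pm s_lN)<\rho,\qquad\Big|\frac{s_lM}{2\pi}\partial_{z_M}T_l(w,A^l)-1\Big|<\frac\gamma{20}. \tag{8}
$$

There is $\rho_0>0$ with the following property.

**(L)** Suppose that, for each $l$, some configuration with rows within $\rho_0$ of those of $A^l$ has a $w$-weighted mean within $\rho_0$ of $s_lN$. Then $w\in W_0$.

Otherwise, compactness would give $w\ne w^*$ such that $s_lN$ minimizes $R(w,A^l,\cdot)$ for every $l$. The first-order conditions contradict (5). Neither $W_0$ nor $\rho_0$ depends on $\alpha,\tau,\sigma,\Lambda,\theta$, and we take $\alpha<\min(\rho,\rho_0)$.

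Next define

$$
T_l^\circ(w)=\sum_m h_m^l\,\partial_{z_m}T_l(w,A^l).
$$

For the configuration with rows $(a_m^l,\theta h_m^l)$ and weights $w^*$, both poles are still critical points, because each level set of $h^l$ is balanced. At this configuration and these weights, (2) and the envelope theorem give

$$
T_l=\frac{2\pi s_l}M\sum_m\arcsin(\theta h_m^l),\qquad\partial_{w_m}T_l=2\pi s_l\arcsin(\theta h_m^l).
$$

Differentiating at $\theta=0$ shows that $T^\circ=(T^\circ_1,\dots,T^\circ_k)$ vanishes at $w^*$. Its differential there is $v\mapsto(2\pi s_l\langle h^l,v\rangle)_l$, which is invertible on the tangent space of $\mathbb W$.

Choose a neighborhood $W_1\subset W_0$ of $w^*$ that $T^\circ$ maps homeomorphically onto a closed ball of radius $2r_1$ about zero. Take it so small that $d(\eta_l^\pm(w,A^l),\pm s_lN)<\alpha$ on $W_1$.

*Step 2: the population regressions.* Let $F$ be the function in (7), with $|t|\le\sqrt MB$, and let $\theta\to0$ with the other parameters fixed. All minimizers eventually lie in the interior of $\mathbb B$, where $F$ is strictly convex in $z$. The minimizing $z$ is smooth in $(\omega,t,\theta)$ and equals $\theta h(\omega)+O(\theta^2)$. The resulting profile is

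$$
\text{const}+\theta(f_0+tf_1)(\omega)+O(\theta^2)
$$

in $C^2$, uniformly in $t$. Hence $F$ has a unique nondegenerate minimizer for all these $t$ when $\theta$ is small. In particular,

$$
L_m(P,x^l)=\big(a_m^l+o(1),\ \theta h_m^l+o(\theta)\big). \tag{9}
$$

At this point the Hessian has blocks

$$
F_{\omega\omega}=\theta H_m^l+o(\theta),\qquad F_{\omega z}=-\theta\kappa\nabla h+o(\theta),\qquad F_{zz}=\kappa+o(1),
$$

with $\kappa$ and $\nabla h$ evaluated at $a_m^l$. For the mixed block we used $h\nabla\kappa+\nabla g=-\kappa\nabla h$. Thus, if $\nabla^2F\,(\dot\omega,\dot z)\to(v,v_z)$, then

$$
\theta\dot\omega\to(H_m^l)^{-1}v,\qquad\dot z\to v_z/\kappa+\langle\nabla h,(H_m^l)^{-1}v\rangle. \tag{10}
$$

Abbreviate $T_l(w,Q)=T_l(w,L(Q,x^l))$ and $T=(T_1,\dots,T_k)$. Since $T_l$ vanishes on equatorial configurations, (9) also yields

$$
\sup_{w\in W_1}\|\theta^{-1}T(w,P)-T^\circ(w)\|<r_1 \tag{11}
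$$

for small $\theta$.

*Step 3: regularity.* Fix such a $\theta$. Near $P$, the function $F_m(Q,x,\cdot)$ depends continuously on $(Q,x)$, both in $C(\mathbb S^q)$ and in $C^3(\mathbb B)$, when laws on $\mathcal X\times\mathbb K$ carry the weak topology. Thus, for $Q$ near $P$ and $\|x\|\le B$, its minimizer is unique, nondegenerate and jointly continuous. Since $Q_n\to Q$ almost surely, A1 follows.

Differentiating the least squares formula for $F_m$ and the first-order condition shows that the derivative of $L_m(Q,x)$ in a direction $Q'-Q$ is $\int J_m\,d(Q'-Q)$, where

$$
J_m(Q,x;x',y)=-K_m(x,x')\,[\nabla^2F_m(Q,x,\cdot)]^{-1}\nabla\{d^2(y,\cdot)-F_m(Q,x',\cdot)\}. \tag{12}
$$

All derivatives here are evaluated at $L_m(Q,x)$. The function $J_m$ is jointly continuous and has $Q$-mean zero. Deleting one observation therefore changes the fit by $O(1/n)$, which gives Assumption 1(b). The usual Taylor expansion of the smooth estimating equations gives joint asymptotic normality, with the covariance of $(J_1,\dots,J_M)$.

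We check that this covariance is nonsingular at $P$ for $x\in\mathcal X$. Otherwise there are tangent vectors $v_m$, not all zero, such that

$$
\sum_mK_m(x,x')\big\langle v_m,\nabla\{d^2(y,\cdot)-d^2(y',\cdot)\}(L_m)\big\rangle=0
$$

for all auxiliary $x'$ and all $y,y'\in\mathcal C$. The auxiliary values affinely span $\mathbb R^M$. The affine functions $K_m(x,\cdot)$ are linearly independent, since $x_2,\dots,x_M\ne0$. Hence each $\varphi'(\langle y,L_m\rangle)\langle v_m,y\rangle$ is constant on $\mathcal C$. Replacing $y$ by $-y$ reverses its sign, so the constant is zero and $v_m=0$, a contradiction. By continuity, Assumption 1(a) holds for all $Q$ near $P$.

*Step 4: the effect of deleting an observation.* Define

$$
\psi_l(w,Q;x',y)=-\frac1\Lambda\sum_m\big\langle\nabla_{a_m}T_l(w,L(Q,x^l)),\,J_m(Q,x^l;x',y)\big\rangle .
$$

We have $Q_{n,-I}-Q_n=-(n-|I|)^{-1}\sum_{i\in I}(\delta_{Z_i}-Q_n)$. Integrating the derivative along this segment gives, almost surely,

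$$
T_l(w,Q_{n,-I})=T_l(w,Q_n)+\frac\Lambda n\Big\{\sum_{i\in I}\psi_l(w,Q;Z_i)+o(1)\Big\}, \tag{13}
$$

uniformly over $w\in W_0$ and all blocks.

We evaluate $\psi_l(w,P;x^j,y)$ for $y\in\{y_j,y_j'\}$ as $\theta\to0$. By (7), the gradient of $F_m(P,x^j,\cdot)$ at $L_m(P,x^l)$ is $O(\theta)$. We may therefore apply (10) to (12) with

$$
(v,v_z)=-K_m(x^l,x^j)\,\varphi'(\langle y,a_m^l\rangle)\,(\Pi y,\ y_{q+1}),
$$

where $\Pi$ projects onto the tangent space of the equator at $a_m^l$.

Since $T_l$ vanishes on equatorial configurations, (9) shows that $\theta^{-1}\nabla_{\omega_m}T_l$ has a bounded limit that does not depend on $\Lambda$. The only limiting term that involves $\Lambda$ is the one containing $\nabla h(a_M^l)$. By (6), uniformly on $W_0$,

$$
\lim_{\theta\to0}\psi_l(w,P;x^j,y)=
\frac{s_lM\,\partial_{z_M}T_l(w,A^l)}{2\pi}\cdot K_M(x^l,x^j)\cdot\frac{-\varphi'(\langle y,a_M^l\rangle)}\pi\cdot\frac{\langle u_l,y\rangle}\tau+O(\Lambda^{-1}).
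$$

The first factor is within $\gamma/20$ of one by (8). So is the third when $\tau$ is small. So is the second, which equals $1+\langle x^l,x^j\rangle/\sigma^2$, when $\sigma$ is large. The fourth has absolute value at most $3$. Taking $\Lambda$ large and then $\theta$ small, we obtain, on $W_0$,

$$
|\psi_l(w,P;x^j,y_j)-\bar u_l|<\gamma,\qquad
|\psi_l(w,P;x^j,y_j')-\bar u_l+\langle u_l,u_j\rangle|<\gamma . \tag{14}
$$

In particular, all these values of $\psi_l$ exceed $1/4$.

*Step 5: the open set.* Choose small disjoint open neighborhoods $D_l$ of $(x^l,y_l)$ and $D_l'$ of $(x^l,y_l')$ in $\{x^l\}\times\mathbb K$, with responses within $\alpha$ of the corresponding poles. Call an observation *common* if it lies in some $D_l$, *rare* if it lies in some $D_l'$, and *exceptional* otherwise.

For small enough $\theta$, continuity and the portmanteau theorem give an open neighborhood $\mathcal U$ of $P$ such that every $Q\in\mathcal U$ has the following properties.

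- The conclusions of Step 3 and (11) hold for $Q$, and (14) holds for $Q$ throughout $D_j$ and $D_j'$.
- $d(L_m(Q,x^l),a_m^l)<\alpha$ for all $m,l$.
- $\eta_l^\pm(w,L(Q,x^l))$ is within $\rho$ of its pole for $w\in W_0$, and within $\alpha$ for $w\in W_1$.
- $Q(D_l)>(1-2\alpha^2)(1-\alpha)p_l$ and $Q(D_l')>(1-2\alpha^2)\alpha p_l$.

Fix $Q\in\mathcal U$. Almost surely, $Q_n$ and all $Q_{n,-I}$ lie in $\mathcal U$ for large $n$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $M$ and $b$. Exceptional observations have probability at most $2\alpha^2$, and

$$
Q(D_l)=(1-\alpha)p_l+O(\alpha^2),\qquad Q(D_l')=\alpha p_l+O(\alpha^2).
$$

Predicting $s_lN$ at $x^l$ has risk at most $\pi^2\alpha+C\alpha^2$. Conversely, a prediction at distance $r$ from $s_lN$ contributes at least

$$
Q(D_l)(r-\alpha)_+^2+Q(D_l')(\pi-r-\alpha)_+^2\ge\frac{Q(D_l)Q(D_l')}{Q(D_l)+Q(D_l')}(\pi-2\alpha)^2 .
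$$

Summing over $l$ gives

$$
R^*=\pi^2\alpha+O(\alpha^2). \tag{15}
$$

Thus $0<R^*<\varepsilon$ for small $\alpha$, and A4 holds.

By (11) and Brouwer's theorem, $\theta^{-1}T(\cdot,Q_n)$ takes on $W_1$ every value $v$ with $\|v\|\le r_1$. Indeed, in the coordinate $u=T^\circ(w)$ this map has the form $u+e(u)$ with $\|e\|<r_1$, and $u\mapsto v-e(u)$ sends the ball of radius $2r_1$ into itself.

*Step 6: proof of (i).* Choose $w\in W_1$ with all $T_l(w,Q_n)>0$. Its prediction at $x^l$ is within $\alpha$ of $s_lN$, so $\mathrm{FPE}_n(w)\le\pi^2\alpha+C\alpha^2$. Each individual model predicts within $\alpha$ of the equator at every $x^l$, so its error is $\pi^2/4+O(\alpha)$. With (15), this proves (i) for small $\alpha$.

*Step 7: proof of (ii).* For large $n$, choose $\tilde w\in W_1$ with

$$
T_l(\tilde w,Q_n)=-\frac\Lambda n(b\bar u_l-1+2b\gamma),\qquad l=1,\dots,k.
$$

Consider a complete block $I$ with no exceptional observation. If all its observations are common, then (4), (13) and (14) give

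$$
\frac n\Lambda T_l(\tilde w,Q_{n,-I})\ge1-3b\gamma-o(1)>0 .
$$

If it contains exactly one rare observation, lying in $D_j'$, then

$$
\Big|\frac n\Lambda T_l(\tilde w,Q_{n,-I})-\{1-\langle u_l,u_j\rangle-2b\gamma\}\Big|\le b\gamma+o(1).
$$

By (4), $T_l$ is then negative for $l=j$ and positive for $l\ne j$.

In these two kinds of block, every observation has loss at most $4\alpha^2$, except for a common observation that shares its predictor value with the rare one. By the strong law, the limiting fraction of such observations is at most

$$
(b-1)\sum_lQ(D_l)Q(D_l')\le\beta\alpha+C\alpha^2 .
$$

All other blocks together contain a limiting fraction at most $C\alpha^2$ of the sample. Hence $\mathrm{CV}_n(\tilde w)\le\pi^2\beta\alpha+C\alpha^2$ for large $n$. With (15), this proves (ii).

*Step 8: proof of (iii).* We may assume $\mathrm{CV}_n(w)\le R^*$. Each $D_l$ contains at least $n/(2M)$ observations, so one of them has cross-validation loss at most $C\alpha$. Its prediction is within $C\sqrt\alpha$ of $s_lN$. For small $\alpha$, property (L) gives $w\in W_0$.

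Let $G=\{l:T_l(w,Q_n)\ge0\}$ and $p_G=\sum_{l\in G}p_l$. If $l\in G$, then (13) and $\psi_l>1/4$ give $T_l(w,Q_{n,-I})>0$ for every block without an exceptional observation. Every observation of $D_l'$ in such a block has loss at least $(\pi-2\rho)^2$. Consequently,

$$
\mathrm{CV}_n(w)/R^*\ge p_G(1-2\rho/\pi)^2-C\alpha .
$$

If $l\notin G$, the full-sample prediction at $x^l$ is within $\rho$ of $-s_lN$. It has loss at least $(\pi-2\rho)^2$ throughout $D_l$. Therefore

$$
\mathrm{FPE}_n(w)/\pi^2\ge(1-p_G)(1-2\rho/\pi)^2-C\alpha .
$$

Adding these inequalities proves (iii) for small $\alpha$. The last assertion of the theorem follows from (ii) and (iii). □

**Proof of Proposition 1.** Suppose $\langle a_m,v\rangle>0$ for all $m$, and let $\eta$ minimize $R(w,A,\cdot)$. The set

$$
E=\Big\{\xi\in\mathbb R^{q+1}:\ \|A\xi\|_\infty\le1,\ \sum_mw_m\varphi(\langle a_m,\xi\rangle)\le R(w,A,\eta)\Big\}
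$$

is convex and contains $\eta$. It contains no point of the open unit ball, since moving from such a point to the sphere in direction $v$ would strictly decrease the sum. It follows that

$$
\langle\xi,\eta\rangle\ge1\quad\text{for all }\xi\in E. \tag{16}
$$

In particular, $\eta$ is the only minimizer.

Conversely, suppose the rows lie in no open hemisphere. Then their convex hull contains zero. A minimal subset with this property forms a simplex $\Delta$ that contains zero in its interior relative to its linear span $V$. Each $a\in\Delta$ determines weights on this subset.

If all the corresponding means $\eta(a)$ were unique, they would depend continuously on $a$, and they would lie in $V$ by reflection. For $a\in\partial\Delta$, the points with positive weight lie in an open hemisphere, so the minimum of $R$ is less than $\pi^2/4$. Jensen's inequality then gives $\langle a,\eta(a)\rangle>0$. The map that sends $a$ to the point of $\partial\Delta$ in direction $-\eta(a)$ would have no fixed point, contradicting Brouwer's theorem. □

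**Proof of Theorem 2.** We follow the stability approach to cross-validation (see Lei [11] for a survey). The point is to obtain stability uniformly in $w$.

First, let $A,A'$ have full row rank. Their rows lie in open hemispheres, so their means $\eta,\eta'$ for a given $w$ are unique. Suppose $R(w,A',\eta')\le R(w,A,\eta)$, and put $\xi=\eta'+A^+(A'-A)\eta'$, where $A^+$ is the Moore–Penrose inverse. Then $A\xi=A'\eta'$, so (16) applies. Exchanging $A$ and $A'$ in the other case, we get

$$
\sup_w\{1-\langle m_\oplus(w,A),m_\oplus(w,A')\rangle\}\le\frac{\|A-A'\|}{\min\{\sigma_{\min}(A),\sigma_{\min}(A')\}}, \tag{17}
$$

where $\sigma_{\min}$ is the $M$th singular value.

Next, fix $x$ as in Assumption 1, and write $A_n=L(Q_n,x)$ and $A=L(Q,x)$. We claim that

$$
\{\sqrt n\,\sigma_{\min}(A_n)\}^{-1}=O_p(1), \tag{18}
$$

even if $A$ is singular. By Skorokhod's representation, assume $\sqrt n(A_n-A)\to S$ almost surely. Let $\Pi$ project onto $\ker A$. This kernel lies in every one of the $M$ tangent spaces, so $S\Pi$ has a density on $(\ker A)^M$. Since $M\le q+1$, we have $\dim\ker A^\top\le\dim\ker A$. Thus $v\mapsto v^\top S\Pi$ is almost surely injective on $\ker A^\top$.

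If $\sqrt n\,v_n^\top A_n\to0$ along a subsequence of unit vectors $v_n\to v$, then $v^\top A=0$ and $v^\top S\Pi=0$. This has probability zero, which proves (18).

By (17), (18) and Assumption 1(b), for each fixed $r$,

$$
\sup_wd\big(m_\oplus(w,L(Q_n,x)),\,m_\oplus(w,L(Q_{n-r},x))\big)\xrightarrow{p}0. \tag{19}
$$

Bounded convergence gives the same conclusion in mean when $x$ is replaced by an independent copy of $X$.

Now let $\ell_w(A,y)=d^2(y,m_\oplus(w,A))$ if $A$ has full row rank, and $\ell_w(A,y)=0$ otherwise. As a function of $(w,A,y)$, this is definable in the real field with restricted analytic functions, because $\arccos$ is the inverse of cosine on $[0,\pi]$. That structure is o-minimal [14], and every definable family of sets in an o-minimal structure is a VC class [10]. Hence $\{\ell_w\}$ is a bounded VC-subgraph class. Under any law of $(A,y)$, the expected uniform deviation of an average of $r$ independent terms from its mean is at most $C/\sqrt r$, with $C$ depending only on $q$ and $M$ [15, Theorems 2.6.7 and 2.14.1].

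Fix a multiple $r$ of $b$, and merge consecutive blocks into groups of size $r$. For a group $J$, (19) allows us to replace each fit used to validate its members by the fit based on $Q_{n,-J}$. It allows the same replacement in $\mathrm{FPE}_n$. Both errors tend to zero in mean, uniformly in $w$. By (18), singular fitted matrices make a vanishing contribution.

Conditionally on the observations outside $J$, the pairs $(L(Q_{n,-J},X_i),Y_i)$, $i\in J$, are independent and identically distributed. Apply the VC bound and average over the groups, which are exchangeable. Fewer than $r$ observations are left over, so

$$
\limsup_{n\to\infty}\mathbb E\sup_w|\mathrm{CV}_n(w)-\mathrm{FPE}_n(w)|\le C/\sqrt r,
$$

with outer expectation if needed. Letting $r\to\infty$ proves the first assertion. Since $\inf_w\mathrm{FPE}_n(w)\ge R^*$, the second follows. □
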